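# HOW THE STEP SIZE AFFECTS THE CONVERGENCE ORDER OF MINIMUM NORM ALGORITHMS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit algorithm of Yao, Liou and Wong converges to the minimum norm common solution of an equilibrium problem and a fixed point problem for every step size $r\in(0,2\alpha)$. Let $\omega(r)$ be its order of convergence, capped at one. We determine all the functions $\omega$ that occur in a Hilbert space of dimension at least three. They are exactly those whose strict superlevel sets are $F_\sigma$ and which satisfy $\omega(r)\le 4\omega(r')/(1+2\omega(r'))$ for all $r,r'$. For instance, there is a problem in $\mathbb R^3$ with order $1/2$ at every rational step size and order $1/6$ at every irrational one. The dimension cannot be lowered. For unconstrained affine problems in infinite dimensions, the same description holds with the inequality $\omega(r)\le2\omega(r')$. Both descriptions carry over to the explicit algorithm with weights $(n+2)^{-\gamma}$, $0<\gamma\le1/2$.

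## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The mapping $S:C\to C$ is nonexpansive, $f:C\to H$ is Lipschitz with constant $\rho<1$, and $A:C\to H$ is $\alpha$-inverse strongly monotone for some $\alpha>0$:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
Given a bifunction $F$ with the properties (H1)–(H4) of Section 2, let $EP$ be the set of $z\in C$ satisfying
$$F(z,y)+\langle Az,y-z\rangle\ge0,\qquad y\in C.$$
We call $(C,S,A,F,f)$ a *problem* if $\Gamma=EP\cap Fix(S)$ is nonempty.

Takahashi and Takahashi [13] gave a strongly convergent method for finding a point of $\Gamma$. Later Yao, Liou and Wong [14] proposed the algorithms
$$x_{t,r}=SP_C[tf(x_{t,r})+(1-t)U_rx_{t,r}],\qquad 0<t<1,\tag{1.1}$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[\alpha_nf(x_n)+(1-\alpha_n)U_rx_n].\tag{1.2}$$
Here $P_C$ is the metric projection, $T_r$ is the resolvent of $F$, and $U_r=T_r(I-rA)$. They proved that, for each $r\in(0,2\alpha)$, the net (1.1) converges as $t\to0$ to the point $x^*=P_\Gamma f(x^*)$. When $f=0$, this is the minimum norm element of $\Gamma$.

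The limit does not depend on $r$. We ask how much the speed can be improved by choosing $r$ well. Put
$$e(t,r)=\|x_{t,r}-x^*\|,\qquad \omega(r)=\sup\{\nu\in[0,1]:e(t,r)=O(t^\nu)\text{ as }t\to0\},$$
and call $\omega$ the *order profile* of the problem. If $C=H$, $S=I$, $F=0$ and $f=0$, then (1.1) reads $Ax+\frac{t}{(1-t)r}x=0$. In that case $r$ only rescales the regularization parameter, and $\omega$ is constant.

Methods of this kind have no computable rate of convergence in general [9]. Quantitative work has therefore provided rates of metastability [5, 7], or rates under error bounds [1]. The results closest to ours concern Lavrentiev regularization of a single monotone operator. Hofmann, Kaltenbacher and Resmerita [6] derived rates from source conditions. For linear operators, Plato [10] proved converse and saturation theorems, and Plato, Mathé and Hofmann [11] studied the rates obtainable from a source condition on the adjoint. We know of no earlier work comparing the orders at different step sizes in a common solution problem.

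The aim of this paper is to describe the possible profiles. Write
$$\Psi(\nu)=\min\Big\{1,\frac{4\nu}{1+2\nu}\Big\}.$$
We show that a change of step size can raise an order $\nu$ to $\Psi(\nu)$ and no further. When $\dim H\ge3$, the only other restriction on $\omega$ is that its strict superlevel sets are $F_\sigma$. For unconstrained affine problems in infinite dimensions, $\min\{1,2\nu\}$ takes the place of $\Psi(\nu)$. We also show that no rule $r=r(t)$ fixed in advance avoids the loss from $\Psi(\nu)$ to $\nu$. Orders refer to bounds valid for all small $t$; in our examples the slow behaviour is exhibited along a sequence of values of $t$.

## 2. PRELIMINARIES

The standing assumptions on $F:C\times C\to\mathbb R$ are, for all $x,y,z\in C$:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

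We use the following known facts.

**Lemma 2.1** ([3, 14]). *For $x\in H$ and $r>0$ there is exactly one point $u=T_rx\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. For $0<r<2\alpha$, the mapping $U_r$ is nonexpansive and $Fix(U_r)=EP$. The mapping*
$$W_{t,r}x=SP_C[tf(x)+(1-t)U_rx]$$
*is a contraction with constant $1-(1-\rho)t$. If $\Gamma\neq\emptyset$, its fixed point satisfies $e(t,r)\le\|f(x^*)-x^*\|/(1-\rho)$, and $e(t,r)\to0$ as $t\to0$.*

**Lemma 2.2** ([2]). *Every monotone operator on $H$ has a maximal monotone extension. If $M$ is maximal monotone, then $(I+M)^{-1}$ is nonexpansive and defined on all of $H$. If, in addition, $L$ is bounded, linear and strongly monotone, then $L+M$ is surjective.*

**Lemma 2.3** ([4], with Zorn's lemma). *Let $D\subset\mathbb R^n$ be nonempty, compact and convex. A monotone operator with values in $D$ has a monotone extension with domain $\mathbb R^n$ and values in $D$.*

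We say that a function $\omega$ on an interval has *property* (F) if $\{r:\omega(r)>c\}$ is a countable union of closed sets for every real $c$. The next lemma encodes such a function by a sequence of labelled intervals.

**Lemma 2.4.** *Let $\omega:(0,1)\to[0,1]$ have property (F), and suppose that $\omega_0=\inf\omega<1$. There are compact intervals $E_j\subset(0,1)$ and numbers $d_j\in(0,1/4)$, $\nu_j\in(\omega_0,1)$, $j\ge1$, with these properties:*

(i) *If $\omega(r)<c\le1$, then infinitely many $j$ satisfy $r\in E_j$ and $\nu_j<c$.*

(ii) *If $c<\omega(r)$, then only finitely many $j$ satisfy $\operatorname{dist}(r,E_j)<4d_j$ and $\nu_j\le c$.*

*Proof.* Enumerate the rationals of $(\omega_0,1)$ as $c_1,c_2,\dots$. Write $\{\omega\le c_i\}=\bigcap_kO_{i,k}$, with $O_{i,k}$ open and decreasing in $k$. For $i\le k$ put
$$O'_{i,k}=\bigcap\{O_{l,k}:l\le k,\ c_l\ge c_i\}.$$
This open set contains $\{\omega\le c_i\}$. Cut each of its components into compact intervals, using an increasing two-sided sequence that tends to the endpoints. Give each interval the label $c_i$ and a number $d>0$ such that $4d$ is less than the lengths of its two neighbours. The open $4d$-neighbourhoods lie in $O'_{i,k}$, and a point belongs to at most three of them. Enumerate the triples arising from all pairs $i\le k$ as $(E_j,d_j,\nu_j)$.

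For (i), choose $c_i\in(\omega(r),c)$. Then $r\in O'_{i,k}$ for all $k\ge i$.

For (ii), we may assume $c>\omega_0$ and choose $c_l\in(c,\omega(r))$. For all large $k$ we have $r\notin O_{l,k}$, and hence $r\notin O'_{i,k}$ whenever $c_i\le c$. Only finitely many pairs $(i,k)$ remain, and each contributes at most three indices. ∎

## 3. MAIN RESULTS

We treat the implicit algorithm first. A *rule* is a function $t\mapsto r(t)\in(0,2\alpha)$. Its order is defined like $\omega(r)$, with $e(t,r(t))$ in place of $e(t,r)$.

**Theorem 3.1.** *Consider any problem and a compact interval $\Lambda\subset(0,2\alpha)$. There is $K\ge1$ such that*
$$e(s,r')^2\le K\Big(t+e(t,r)+\frac{s}{t^2}\,e(t,r)^2\Big)\tag{3.1}$$
*whenever $r,r'\in\Lambda$, $0<t\le1/2$ and $0<s\le t/K$. If two rules with values in $\Lambda$ have orders $\nu$ and $\nu'$, then $\nu\le\Psi(\nu')$. Moreover, the order profile has property (F).*

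*Proof.* Translate the data so that $x^*=0$, and let $q=f(0)$. The constants implied by $\lesssim$ depend only on the problem and $\Lambda$. For $x=x_{t,r}$ put
$$u=U_rx,\quad y=tf(x)+(1-t)u,\quad m=y-x,\quad b=\frac{x-u}{r},\quad k=f(x)-x,\quad\tilde r=(1-t)r.$$
The vectors $x$ and $k$ are bounded, and
$$m+\tilde rb=tk,\qquad\|k-q\|\le2\|x\|,\qquad\langle k,x\rangle\le\langle q,x\rangle-(1-\rho)\|x\|^2.\tag{3.2}$$
Primes denote the same quantities for $(s,r')$.

First, we record two inequalities. Since $x=SP_Cy$, we have $\|x-x'\|\le\|y-y'\|$, that is,
$$\langle m-m',x-x'\rangle\ge-\tfrac12\|m-m'\|^2.\tag{3.3}$$
The definition of the resolvent and (H2) give
$$\langle b-b'-(Ax-Ax'),u-u'\rangle\ge0.\tag{3.4}$$
Write $u-u'=x-x'-w$, where $w=rb-r'b'$. Since $\alpha\|v\|^2-\langle v,w\rangle\ge-\|w\|^2/(4\alpha)$ for $v=Ax-Ax'$, we obtain
$$\langle b-b',x-x'\rangle\ge\langle b-b',w\rangle-\frac{\|w\|^2}{4\alpha}.\tag{3.5}$$

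Next, we estimate a single solution. Because $0\in\Gamma$, (3.3) and (3.5) also hold with $x'=m'=b'=0$. Choose $c>0$ with $1-r/(4\alpha)\ge\frac12+c$ on $\Lambda$. Then (3.5) gives
$$\tilde r\langle b,x\rangle\ge(\tfrac12+c)\|\tilde rb\|^2.$$
By (3.3), (3.2) and Young's inequality, there is a constant $K_0\geq 0$ with
$$-\langle m,x\rangle\le\tfrac12\|m\|^2\le\frac{1+c}{2}\|\tilde rb\|^2+K_0t^2\le\frac{1+c}{1+2c}\,\tilde r\langle b,x\rangle+K_0t^2.$$
Taking the inner product of $m+\tilde rb=tk$ with $x$, we find
$$(1-\rho)\|x\|^2+\frac{c}{1+2c}\,\frac{\tilde r\langle b,x\rangle}{t}\le\langle q,x\rangle+K_0t.$$
Set $G=\langle q,x\rangle+(K_0+1)t$. The last three displays show that
$$t\le G\lesssim t+\|x\|,\qquad\|x\|^2+|\langle q,x\rangle|\lesssim G,\qquad\|m\|^2+\|b\|^2+|\langle b,x\rangle|\lesssim tG.\tag{3.6}$$

Now we compare two solutions with $s\le t$. Add (3.3) to $\tilde r$ times (3.5). By (3.2) and (3.6),
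$$-\big\langle tk-sk'+(\tilde r'-\tilde r)b',\,x-x'\big\rangle\lesssim tG+sG'.$$
In this inequality we use
$$\langle k,x'\rangle\ge\langle q,x'\rangle-2\|x\|\|x'\|,\qquad\langle k,x\rangle\le G,$$
$$|\langle k',x-x'\rangle|\lesssim G+G',\qquad|\langle b',x'\rangle|\lesssim sG'.$$
Dividing by $t$ and recalling that $s\le t\le G$, we get
$$G'\lesssim G+\sqrt{GG'}+\frac stG'+\frac1t\big[(\tilde r'-\tilde r)\langle b',x\rangle\big]_+ .$$
When $s/t$ is below a suitable constant, the two middle terms can be absorbed, so that
$$G'\lesssim G+\frac1t\big[(\tilde r'-\tilde r)\langle b',x\rangle\big]_+ .\tag{3.7}$$
Since $\|b'\|\lesssim\sqrt{sG'}$, a further use of Young's inequality gives
$$\|x'\|^2\lesssim G'\lesssim t+\|x\|+\frac s{t^2}\|x\|^2,$$
which proves (3.1).

Suppose that $e(t,r(t))=O(t^\mu)$ with $0<\mu<1$. The choice $t=s^{1/(2-\mu)}$ is admissible for small $s$ and yields
$$\|x'\|^2\lesssim G'=O\big(s^{\mu/(2-\mu)}\big)\tag{3.8}$$
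uniformly in $r'\in\Lambda$. Hence $\nu'\ge\nu/(4-2\nu)$, which is equivalent to $\nu\le\Psi(\nu')$.

Finally, we prove (F). The argument for (3.4), applied to $u=U_rx$ and $u'=U_{r'}x$ with the same $x$, gives $\langle(x-u)/r-(x-u')/r',u-u'\rangle\ge0$. Therefore $\|u-u'\|\le|r-r'|\,\|x-u\|/r$. Taking $x=x_{t,r}$, we have
$$\|x_{t,r}-x_{t,r'}\|\le\frac{\|U_rx-U_{r'}x\|}{(1-\rho)t},$$
so $e(t,\cdot)$ is continuous. For $0\le c<1$, the set $\{\omega>c\}$ is thus the union, over integers $n$ and rationals $\mu\in(c,1]$, of the relatively closed sets $\{r:e(t,r)\le nt^\mu\text{ for all }t\}$. Other values of $c$ are trivial. ∎

We turn to the examples. All of them have $C=H$, $F=0$ and $f=0$. The net then depends on $r$ and $A$ only through $rA$, so after rescaling we may take $2\alpha=1$.

Let $M$ be maximal monotone and let $B:H\to H$ be $\frac12$-inverse strongly monotone, with $0\in M0$ and $B0=0$. For $q\in H$ define
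$$Sx=(I+M)^{-1}(x+q)-q,\qquad Ax=B(x+q).\tag{3.9}$$
Then $-q\in\Gamma$. With $\tilde r=(1-t)r$, the point $X=x_{t,r}+q$ solves
$$tq\in MX+\tilde rBX+tX.\tag{3.10}$$
By strong monotonicity,
$$\|X-\bar X\|\le t^{-1}\|\bar m+\tilde rB\bar X+t\bar X-tq\|\qquad\text{whenever }\bar m\in M\bar X.\tag{3.11}$$

In the following construction, $M$ and $B$ contain rotations in opposite senses. At the $j$-th scale they cancel when $r$ lies in a prescribed interval, and convergence slows down. A force that saturates keeps the error small for the other step sizes.

**Proposition 3.2.** *Let $\dim H\ge3$, $2\alpha=1$, $\nu_j\in(0,1)$ and $d_j\in(0,1/4)$ for $j\ge1$. There is a sequence $1/4=s_0>s_1>\cdots\to0$ with the following property. For any compact intervals $E_j\subset(0,1)$, possibly single points, there is a problem with $C=H$, $F=0$, $f=0$ such that, for $s_j<t\le s_{j-1}$,*

(i) *$e(t,r)\le Kt^{\nu_j}$ for all $r\in(0,1)$;*

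(ii) *$e(t,r)\le Kt^{\Psi(\nu_j)}\log(1/t)$ if $\operatorname{dist}(r,E_j)\ge4d_j$.*

*Here $K$ is an absolute constant. Moreover, for all large $j$,*

(iii) *$e(2s_j,r)\ge s_j^{\nu_j}/4$ for every $r\in E_j$.*

*Proof.* Implied constants in this proof are absolute. Put
$$a_j=s_j^{\nu_j},\qquad\theta_j=2^{-j}\sqrt{s_j},\qquad\tau_j=s_j+a_j\sqrt{s_j},$$
and choose the $s_j$ successively, so small that
$$a_j+\sqrt{s_j}\le4^{-j}s_{j-1}^2,\qquad 2^j/d_j\le\log(1/a_j),\qquad s_j\le a_j/j.\tag{3.12}$$
In particular, $s_j\le a_j\le d_j$ and $5a_j<s_{j-1}$. We work in a subspace $\mathbb R\times\mathbb R^2$ of $H$, with points $(\xi,z)$, $z=(z_1,z_2)$. Let $q=(1,0,0)$ and $Jz=(z_2,-z_1)$. Let $N$ be the subdifferential of the norm of $\mathbb R^2$. It is maximal monotone, its values lie in the closed unit disc, and $N(0)$ is that disc.

*Step 1: the operator $B$.* Let $L_j=s_jI-\theta_jJ$. Its inverse is strongly monotone with constant $s_j/(s_j^2+\theta_j^2)\ge2^j$. By Lemma 2.2,
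$$B_j=(L_j^{-1}+s_j^2N)^{-1}$$
is defined on all of $\mathbb R^2$, and it is $2^j$-inverse strongly monotone. It vanishes on the disc $\|z\|\le s_j^2$, and for each $z$ we have $B_jz=L_j(z-s_j^2n)$ with some $\|n\|\le1$.

Set $B(\xi,z)=(0,\sum_jB_jz)$, and extend $B$ to $H$ by composing with the orthogonal projection. The series converges because $\|B_jz\|\le2^{-j}\|z\|$. The inequality $\|\sum v_j\|^2\le\sum2^j\|v_j\|^2$ shows that $B$ is $1$-inverse strongly monotone.

*Step 2: the operator $M$.* Let $I_j=\{p\in[0,1]:\operatorname{dist}(p,E_j)\le d_j\}$. Call $(z,p)$ *admissible* if $\|z\|\le1$, $z_2\ge0$, and $p$ maximizes $pz_1$ over $I_j$. Two admissible pairs satisfy
$$\langle pJz-p'Jz',z-z'\rangle=z_2'(p-p')z_1+z_2(p'-p)z_1'\ge0.$$
This is a case of the monotonicity of operators associated with saddle functions [12]. It follows that the pairs
$$(z+s_j^2n,\ \theta_jpJz),\qquad(z,p)\text{ admissible},\quad n\in N(\theta_jpJz),$$
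form a monotone graph. By Lemma 2.3 it extends to a monotone operator $Q_j$ with domain $\mathbb R^2$ and values of norm at most $\theta_j$. Taking $z=0$ shows that $Q_j$ takes the value $0$ at every point of the closed disc of radius $s_j^2$.

Define the convex functions
$$\Phi_j(\xi,z)=\tau_j\max\{0,\ \xi-s_j-a_jz_2\}.$$
Let $h:\mathbb R\to\mathbb R$ be the identity outside the disjoint intervals $[s_j,s_j+2a_j^2]$, $j\geq1$. On the first half of each such interval let $h=s_j$, and on the second half let $h$ rise with slope $2$. Thus $h$ is nondecreasing and $2$-Lipschitz. The operator
$$(\xi,z)\mapsto(h(\xi),0)+\sum_j\big(\partial\Phi_j(\xi,z)+(0,Q_jz)\big)$$
is monotone, since every selection of the series converges absolutely. It takes the value $0$ at $0$. Let $M$ be a maximal monotone extension of it in $H$, and define the problem by (3.9).

*Step 3: an approximate solution of (3.10).* Fix $r$, $j$ and $t\in(s_j,s_{j-1}]$, and drop the index $j$ from $s,a,\theta,\tau,\nu$. Let $p$ be the point of $I_j$ nearest to $\tilde r$. Put
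$$\kappa=\tilde r-p,\qquad D=t+\tilde rs,\qquad\lambda=\min\{t-s,\tau\},\qquad z=\frac{a\lambda}{D^2+\theta^2\kappa^2}\,(\theta\kappa,D).$$
Then
$$(DI-\theta\kappa J)z=(0,a\lambda),\qquad\|z\|=\frac{a\lambda}{\sqrt{D^2+\theta^2\kappa^2}}\le a.\tag{3.13}$$
Since $z_2\geq 0$ and $z_1$ has the sign of $\kappa$, the pair $(z,p)$ is admissible.

If $t\le s+\tau$, let $\xi=s+az_2$. Otherwise let $\xi\in(s+a^2,s_{j-1})$ solve $h(\xi)=t-\tau$. In both cases
$$h(\xi)+\lambda=t,\qquad\lambda(1,0,-a)\in\partial\Phi_j(\xi,z),\qquad s\le\xi\le t+a^2.\tag{3.14}$$
Also $\xi\le\max\{s+2a^2,s_{j-1}-\tau\}$, and so $\xi+2s^2\le s_{j-1}$.

Choose $n\in N(\theta pJz)$ and set
$$\bar X=(\bar\xi,\bar z)=(\xi+as^2n_2,\ z+s^2n).$$
We select $\bar m\in M\bar X$ and compute $B\bar X$ term by term.

- For $i<j$ we have $\|\bar z\|\le2a\le s_i^2$ and $\bar\xi-s_i-a_i\bar z_2\le\xi+2s^2-s_{j-1}\le0$. Hence $B_i\bar z=0$, and we select $0$ from $\partial\Phi_i$ and from $Q_i$.
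- For $i=j$ we have $\bar\xi-a\bar z_2=\xi-az_2$. We select $\lambda(1,0,-a)\in\partial\Phi_j(\bar X)$ and $\theta pJz\in Q_j\bar z$. Moreover, $B_j\bar z=sz-\theta Jz+O(s^2)$.
- For $i>j$ all three terms are $O(\sqrt{s_i})$. Their sum over $i>j$ is $O(s^2)$ by (3.12).

Using (3.13), (3.14) and the Lipschitz continuity of $h$, we obtain
$$\bar m+\tilde rB\bar X+t\bar X-tq=(t\xi,0,0)+O(s^2).$$
Since $s^2/t\le s\le\xi$, inequality (3.11) gives
$$\|X-(0,z)\|\lesssim\xi.\tag{3.15}$$

*Step 4: the estimates.* By (3.13)–(3.15), $\|X\|\lesssim a+t$. So $X\to0$ as $t\to0$, whence $x^*=-q$ and $e(t,r)=\|X\|$. As $a=s^\nu\le t^\nu$, this proves (i).

For (iii), let $r\in E_j$, $j\ge2$ and $t=2s$. Then $|\tilde r-r|\le2s\le d_j$, so $\kappa=0$. Also $\lambda=s$ and $D\le3s$, so $\|z\|\ge a/3$. Since $\xi/a\le2/j+a\to0$ as $j\to\infty$, (3.15) gives (iii).

For (ii), we may assume $t<a$, since otherwise $\|X\|\lesssim t$. Then $|\tilde r-r|\le d_j$, so $|\kappa|\ge d_j$. By (3.13) and (3.12),
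$$\|z\|\le\frac{a\lambda}{\theta d_j}\le\frac{a\lambda}{\sqrt s}\log\frac1t.$$
If $\nu\ge1/2$, then $a\lambda/\sqrt s\le t$ and $\xi\le t+a^2\le2t$, which proves (ii).

If $\nu<1/2$, put $\sigma=a\sqrt s$ and $\mu=\Psi(\nu)$. Then $a^2=\sigma^\mu$ and $\sigma\le\tau\le2\sigma$. Hence
$$\frac{a\lambda}{\sqrt s}=\sigma^\mu\,\frac\lambda\sigma\le2\sigma^\mu\min\Big\{\frac t\sigma,1\Big\}\le2t^\mu.$$
For $t\le s+\tau$ we have $\xi\le t+\|z\|$. For $t>s+\tau$ we have $t>\sigma$, so $\xi\le t+\sigma^\mu\le2t^\mu$. In either case (3.15) gives (ii). ∎

We can now describe the order profiles.

**Theorem 3.3.** *Let $\dim H\ge3$ and $\alpha>0$. A function $\omega:(0,2\alpha)\to[0,1]$ is the order profile of a problem in $H$ if and only if it has property (F) and*
$$\omega(r)\le\frac{4\omega(r')}{1+2\omega(r')}\qquad\text{for all }r,r'\in(0,2\alpha).\tag{3.16}$$
*The problem can be chosen with $C=H$, $F=0$ and $f=0$. If $\dim H\le2$, the two conditions are necessary but not sufficient.*

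*Proof.* Necessity follows from Theorem 3.1.

For sufficiency, take $2\alpha=1$. The profile $\omega\equiv1$ is given by $S=0$, $A=0$. Otherwise, apply Proposition 3.2 to the sequences of Lemma 2.4, and fix $r$.

Let $c<\omega(r)$. For all large $j$, either $\nu_j>c$ or $\operatorname{dist}(r,E_j)\ge4d_j$. In the first case we use Proposition 3.2(i). In the second we use Proposition 3.2(ii), noting that
$$\Psi(\nu_j)\ge\Psi(\inf\omega)\ge\omega(r)>c$$
by (3.16). Thus $e(t,r)=O(t^c)$.

If $\omega(r)<c\le1$, then Lemma 2.4(i) and Proposition 3.2(iii) give $e(2s_j,r)\ge s_j^c/4$ for infinitely many $j$. So the order at $r$ is exactly $\omega(r)$.

Finally, let $\dim H\le2$. The function equal to $1/6$ at $r'=\alpha$ and to $1/2$ elsewhere satisfies (F) and (3.16). Suppose that it is an order profile. We use the notation of the proof of Theorem 3.1. By Lemma 2.1, $q\ne0$. Take orthonormal coordinates with the first axis along $q$; if $\dim H=1$, second coordinates are zero. By (3.6), $x_1\ge-K_0t/\|q\|$ and $|x_1'|\lesssim G'$.

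Fix $0<\mu<1/2$, allow constants to depend on $\mu$, and put $t=s^{4/5}$. For each small $s$ we can choose $r\in\{\alpha/2,3\alpha/2\}$ with $(\tilde r'-\tilde r)b_1'\le0$. Since $\|x\|\lesssim t^\mu$, (3.7) gives
$$G'\lesssim t^\mu+\sqrt{sG'}+|b_2'|\,t^{\mu-1}.$$
The middle term can be absorbed. So either $G'\lesssim t^\mu$, and then $\|x'\|\lesssim s^{2\mu/5}$, or $G'\lesssim|b_2'|t^{\mu-1}$. In the latter case we use
$$|b_2'x_2'|\le|\langle b',x'\rangle|+|b_1'x_1'|\lesssim sG'+G'\sqrt{sG'}\lesssim G'\sqrt{sG'}$$
to get $|x_2'|\lesssim t^{\mu-1}\sqrt{sG'}$. Together with (3.8), the two cases give
$$\|x'\|\lesssim s^{2\mu/5}+s^{\mu/(2-\mu)}+s^{\frac12-\frac45(1-\mu)+\frac{\mu}{4-2\mu}}.$$
As $\mu\uparrow1/2$, the exponents tend to $1/5$, $1/3$ and $4/15$. Hence $\omega(\alpha)\ge1/5$, a contradiction. ∎

**Corollary 3.4.** *Let $0<\nu<1$.*

(i) *There is a problem in $\mathbb R^3$ with $f=0$ whose order is $\Psi(\nu)$ at every rational step size and $\nu$ at every irrational one.*

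(ii) *For every rule $r(t)$ there is a problem in $\mathbb R^3$ with $f=0$ on which the rule has order $\nu$, while almost every constant step size has order at least $\Psi(\nu)$.*

*Proof.* Part (i) is a case of Theorem 3.3. For (ii), take $2\alpha=1$ and apply Proposition 3.2 with $\nu_j=\nu$, $d_j=4^{-j-1}$ and $E_j=\{r(2s_j)\}$. This is allowed because the $s_j$ do not depend on the intervals. Estimates (i) and (iii) of the proposition show that the rule has order $\nu$. Since $\sum d_j<\infty$, almost every $r$ satisfies $\operatorname{dist}(r,E_j)\ge4d_j$ for all large $j$, and estimate (ii) applies. ∎

Call a problem *affine* if $C=H$, $F=0$, $f=0$, and $S$ and $A$ are affine. The next theorem shows that the gain from $\nu$ to $\Psi(\nu)$ is out of reach of such problems when $0<\nu<1/2$. Its square-root estimate is akin to those for adjoint source conditions in [11].

**Theorem 3.5.** *Let $H$ be infinite dimensional. A function $\omega:(0,2\alpha)\to[0,1]$ is the order profile of an affine problem in $H$ if and only if it has property (F) and $\omega(r)\le2\omega(r')$ for all $r,r'$.*

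*Proof.* First, we prove necessity; property (F) is already known. After translating $x^*$ to $0$, the mappings $S$ and $A$ are linear and $f$ is a constant $q$. Put
$$R=s\big(I-(1-s)SU_{r'}\big)^{-1}.$$
Then $\|R\|\le1$ and $x_{s,r'}=RSq$. Since $tSq=(I-SU_r)x_{t,r}+tSU_rx_{t,r}$,
$$e(s,r')\le\big(1+t^{-1}\|R(I-SU_r)\|\big)\,e(t,r).$$

Let $\|g\|\le1$, $v=R^*g$ and $w=S^*v$, so that $v=sg+(1-s)U_{r'}^*w$. A linear $A$ is $\alpha$-inverse strongly monotone exactly when $\|I-2\alpha A\|\le1$, so $A^*$ has this property too. Hence
$$\|v\|^2\le s+\|U_{r'}^*w\|^2\le s+\|v\|^2-r'(2\alpha-r')\|A^*w\|^2.$$
Also $(I-SU_r)^*v=s(g-U_{r'}^*w)+(r-r')A^*w$. Taking $s=t^2$, we conclude that
$$e(t^2,r')\le\Big(3+\frac{|r-r'|}{\sqrt{r'(2\alpha-r')}}\Big)e(t,r).$$
Thus $\omega(r)\le2\omega(r')$.

Next, we prove sufficiency. As before, assume $2\alpha=1$ and $\omega\not\equiv1$, and take $E_j,d_j,\nu_j$ from Lemma 2.4. Let $p_j$ be the midpoint of $E_j$, and put
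$$\ell_j=\tfrac12|E_j|+2d_j\le1,\quad s_j=(4^{-j}d_j^2/2)^j,\quad\theta_j=2^{-j}\sqrt{s_j},\quad a_j=4^{-j}d_js_j^{\nu_j}.$$
Let $V$ be the backward shift on $\ell^2$. On $\ell^2\times\ell^2$ define
$$B_j(v,w)=s_j(v,w)-\theta_j(w,-v),\qquad M_j(v,w)=\theta_j\big((p_jI+\ell_jV)w,\,-(p_jI+\ell_jV^*)v\big),$$
and let $q_j=a_j(0,(1,0,0,\dots))$. Let $B$, $M$ and $q$ be the direct sums, placed in a closed subspace of $H$. On its orthogonal complement put $B=I$ and $M=0$. Then $M$ is bounded and skew-adjoint, and $B$ is injective and $1$-inverse strongly monotone. So (3.9) defines an affine problem with $\Gamma=\{-q\}$.

The solution of (3.10) lies in the direct sum, and its $j$-th component satisfies
$$(DI+\theta_jZ)X_j=tq_j,$$
where
$$D=t+\tilde rs_j,\qquad Z(v,w)=(Yw,-Y^*v),\qquad Y=(p_j-\tilde r)I+\ell_jV.$$
Since $Z$ is skew-adjoint,
$$D^2\|X_j\|^2+\theta_j^2\|ZX_j\|^2=t^2a_j^2.\tag{3.17}$$
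In particular, for every $r$,
$$\|X_j\|\le\tilde r^{-1}a_j\min\{1,t/s_j\}\le\tilde r^{-1}2^{-j}t^{\nu_j}.\tag{3.18}$$

Suppose that $\operatorname{dist}(r,E_j)\ge4d_j$. If $t\le d_j$, then $|\tilde r-p_j|\ge\ell_j+d_j$, so $\|ZX_j\|\ge d_j\|X_j\|$. By (3.17),
$$\|X_j\|\le2^{-j}s_j^{\nu_j}\min\{1,t/\sqrt{s_j}\}\le2^{-j}t^{\min\{1,2\nu_j\}}.\tag{3.19}$$
The final bound also holds for $t>d_j$, because then $\|X_j\|\le a_j\le2^{-j}t$.

Let $c<\omega(r)$. We have $\min\{1,2\nu_j\}\ge\omega(r)$ for all $j$. By Lemma 2.4(ii), (3.18) and (3.19), all but finitely many components are bounded by $\tilde r^{-1}2^{-j}t^c$. The remaining ones are $O(t)$ by (3.18). Hence $e(t,r)=O(t^c)$.

Finally, let $r\in E_j$ and $t=s_j$. Then $\zeta=(\tilde r-p_j)/\ell_j$ satisfies $|\zeta|\le1-d_j$. The unit vector
$$n=\sqrt{1-\zeta^2}\,\big(0,(1,\zeta,\zeta^2,\dots)\big)$$
lies in the kernel of $Z$. Therefore
$$e(s_j,r)\ge\langle X_j,n\rangle=\frac tD\,a_j\sqrt{1-\zeta^2}\ge\tfrac12a_j\sqrt{d_j}\ge s_j^{\nu_j+1/j}.$$
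By Lemma 2.4(i), the order at $r$ is at most $\omega(r)$. ∎

It remains to pass to the explicit algorithm. We do so by the classical device of tracking the implicit net (compare [8]).

**Theorem 3.6.** *Consider any problem, $r\in(0,2\alpha)$ and $x_0\in C$. Let $\{x_n\}$ be generated by (1.2), with $\alpha_n=(n+2)^{-\gamma}$, $0<\gamma\le1/2$, $\beta_n\in[0,1]$ and $\limsup\beta_n<1$. Then*
$$\sup\{\nu\in[0,1]:\|x_n-x^*\|=O(\alpha_n^\nu)\}=\omega(r).$$
*Consequently, for these parameters, Theorems 3.3 and 3.5 also describe the order profiles of (1.2), measured in powers of $\alpha_n$.*

*Proof.* The contraction property of $W_{t,r}$ and the boundedness of the net give a constant $K$ with
$$\|x_{t,r}-x_{t',r}\|\le K|t-t'|/t.$$
Since $\alpha_n-\alpha_{n+1}\le\alpha_n/(n+2)\le\alpha_n^3$, it follows that
$$\|x_{t,r}-x_{\alpha_n,r}\|\le K\alpha_n^2,\qquad\alpha_{n+1}\le t\le\alpha_n.\tag{3.20}$$
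Put $\delta_n=\|x_n-x_{\alpha_n,r}\|$. There is $c\in(0,1)$ such that $(1-\beta_n)(1-\rho)\ge c$ for large $n$, and then
$$\delta_{n+1}\le(1-c\alpha_n)\delta_n+K\alpha_n^2.$$
Choose $n_0$ so that this inequality and $\alpha_n\le c/2$ hold for $n\ge n_0$. Choose $K'\ge2K/c$ with $\delta_{n_0}\le K'\alpha_{n_0}$. If $n\ge n_0$ and $\delta_n\le K'\alpha_n$, then
$$\delta_{n+1}\le K'\big(\alpha_n-\tfrac c2\alpha_n^2\big)\le K'(\alpha_n-\alpha_n^3)\le K'\alpha_{n+1}.$$
Thus $\delta_n=O(\alpha_n)$. By (3.20) and $\alpha_{n+1}/\alpha_n\to1$, for each $\nu\in[0,1]$ the estimates $\|x_n-x^*\|=O(\alpha_n^\nu)$ and $e(t,r)=O(t^\nu)$ are equivalent. ∎
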